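\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\pro}{\textsc{Pro}}
\newcommand{\opp}{\textsc{Opp}}
\newcommand{\Vuls}{\textsc{Vuls}}
\newcommand{\res}{\mathit{res}}
\newcommand{\vuls}{\mathit{vuls}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{A Short Proof of Soundness and Completeness of Argument Games in
Conflict Resolution based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Argument games let us check a conclusion of a defeasible logic program by
means of a dispute. For the semantics based on conflict resolutions, Frt\'us
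introduced a skeptical and a credulous game, and his main theorem says that
they capture skeptical and credulous entailment under complete semantics.
We give a short, self-contained proof of this theorem. As in the original,
the program and the finite conflict resolution strategy are arbitrary. Two
loosely worded rules of the games are read as in the original examples, and
we show that the theorem fails if either reading is dropped. The proof uses
neither the characteristic function nor grounded or preferred extensions,
and one tree gives completeness of both games.
\end{abstract}

\section{Introduction}

Argumentation explains a non-monotonic conclusion by showing how each
objection to it can be met. In Defeasible Logic Programming (DeLP), arguments
are assembled from strict and defeasible rules, and a semantics has to say
what happens when two of them clash
\citep{Prakken1997,Garcia2004,Prakken2010}. In the approach of
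\citet{Balaz2013}, a clash is settled by giving up one defeasible rule or
default assumption. These choices, called conflict resolutions, are then
evaluated in an abstract framework of \citet{Dung1995}.

\citet{Frtus2014} equipped this semantics with two argument games. His main
result, Propositions 2 and 3 of that paper, is that a literal is skeptically
(credulously) entailed iff the proponent has a successful skeptical
(credulous) game for it. The proofs are deferred to an extended version,
which we have not seen. The route indicated in the paper is the customary
one: skeptical entailment is identified with grounded semantics, credulous
entailment with preferred semantics, and a lemma on the iterates of the
characteristic function rules out self-defense.

Our goal is to prove the same result with less. We build a complete extension
as a list, appending one defended element at a time, and we let the proponent
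answer every objection with the first entry of the list that attacks it. If
the list was started from nothing, her answers move strictly towards its
beginning, so she wins the skeptical game. With any listing of any complete
extension defending her claim, she wins the credulous game. Soundness is read
directly from the game tree. The individual ideas are classical, and we
credit them after the proofs. What we contribute is an arrangement in which
the rest of the usual theory is not needed.

The result covers every program and every conflict resolution strategy, which
is a finite set by definition and need not be total. We make explicit two
conventions which the original examples follow: a move is determined by its
player and its conflict resolution, and the opponent is not obliged to make a
move she is forbidden to make. Examples \ref{ex:sk} and \ref{ex:cr} show that
neither convention can be dropped.

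We begin with abstract argumentation frameworks and the language of DeLP, and
then recall the conflict resolution based semantics. The section after that
defines the games and proves the theorem. A final short section explains why
we leave out the multi-context version of the games.

\section{Preliminaries}

\subsection{Argumentation Framework}

\begin{definition}[Framework and Complete Extension \citep{Dung1995}]
An \emph{abstract argumentation framework} is a set with a binary relation of
\emph{attack}. A subset $S$ \emph{attacks} an element $R$ if some member of
$S$ does, and \emph{defends} $R$ if it attacks every attacker of $R$. The set
$S$ is
\begin{enumerate}
\item \emph{attack-free} if it attacks none of its members,
\item \emph{admissible} if it is attack-free and defends all its members,
\item a \emph{complete extension} if it is admissible and contains every
element it defends.
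\end{enumerate}
\end{definition}

We need one fact about frameworks. It amounts to repeated use of Dung's
Fundamental Lemma, whose proof we include.

\begin{lemma}\label{lem:list}
Every admissible set $S$ of a finite framework extends to a complete extension
$S\cup\{R_1,\dots,R_n\}$, where $n\ge 0$, the $R_i$ are distinct, and each
$R_i$ is defended by $S\cup\{R_1,\dots,R_{i-1}\}$.
\end{lemma}

\begin{proof}
If $S$ is not complete, it defends some $R\notin S$, and so it defends every
member of $S'=S\cup\{R\}$. Suppose that $Q\in S'$ attacks a member of $S'$.
Then some $Q'\in S$ attacks $Q$. As $S$ defends $Q$ too, $S$ attacks its own
member $Q'$, which is impossible. Hence $S'$ is admissible. Replace $S$ by
$S'$ and repeat. The process stops because the framework is finite.
\end{proof}

\subsection{Defeasible Logic Program}

\emph{Classical literals} have the form $a$ or $\neg a$ for a propositional
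variable $a$, with $\neg\neg a=a$. \emph{Default literals} have the form
${\sim}L$ for a classical literal $L$. Both kinds are called \emph{literals}.
Literals $L_1,\dots,L_m$, $m\ge0$, and a classical literal $L$ form a
\emph{strict rule} $L_1,\dots,L_m\rightarrow L$ or a \emph{defeasible rule}
$L_1,\dots,L_m\Rightarrow L$. A \emph{defeasible logic program} consists of
finitely many rules.

\section{Conflict Resolution based Semantics}

The notions of this section come from \citet{Balaz2013}, in the form used by
\citet{Frtus2014}. Fix a defeasible logic program $\PP$. Its defeasible rules
and the default literals are called \emph{vulnerabilities}.

\begin{definition}[Argument]
Arguments and their sets of vulnerabilities are generated as follows.
\begin{enumerate}
\item A default literal $L$ gives a \emph{default argument} $[L]$ for $L$,
with $\Vuls([L])=\{L\}$.
\item A rule $r\in\PP$ with body $L_1,\dots,L_m$ and head $L$, applied to
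arguments $A_i$ for $L_i$, gives a \emph{deductive argument} $A$ for $L$. The
set $\Vuls(A)$ is the union of the sets $\Vuls(A_i)$, with $r$ added if $r$
is defeasible.
\end{enumerate}
\end{definition}

\begin{definition}[Conflict Resolution and Strategy]
A \emph{conflict} is a set $\{A,B\}$, where $A$ is a deductive argument for
some $L$, and $B$ is either a deductive argument for $\neg L$ or the default
argument for ${\sim}L$. A \emph{conflict resolution} is a pair
$R=(\{A,B\},V)$ of a conflict and a vulnerability
$V\in\Vuls(A)\cup\Vuls(B)$. We write $\res(R)=V$. A \emph{conflict resolution
strategy} is any finite set $\sigma$ of conflict resolutions.
\end{definition}

\begin{definition}[Attack]
A conflict resolution $Q$ \emph{attacks} an argument $A$ if
$\res(Q)\in\Vuls(A)$. It \emph{attacks} a conflict resolution
$R=(\{A,B\},V)$ if
\begin{enumerate}
\item $\res(Q)\ne V$ and $Q$ attacks at least one of $A$, $B$, or
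\item $\res(Q)=V$ and $Q$ attacks both $A$ and $B$.
\end{enumerate}
\end{definition}

Fix also a strategy $\sigma$. With this attack relation it is a finite
framework. From now on attackers are members of $\sigma$, and admissible sets
and complete extensions are those of this framework. A set $S\subseteq\sigma$
\emph{defends} an argument $A$ if it attacks every attacker of $A$.

\begin{definition}[Entailment]
For a literal $L$, we write $\PP\models_{sk}L$ if every complete extension
defends some argument for $L$, and $\PP\models_{cr}L$ if at least one
complete extension does.
\end{definition}

\begin{example}[\citealp{Frtus2014}]\label{ex:base}
Let $\PP=\{{\Rightarrow}\,a,\ {\Rightarrow}\,\neg a\}$, and let $C$ be the
conflict between its two deductive arguments. Take $\sigma=\{Q_1,Q_2\}$ with
$Q_1=(C,{\Rightarrow}\,a)$ and $Q_2=(C,{\Rightarrow}\,\neg a)$. Each of
$Q_1,Q_2$ is the only attacker of the other, so the complete extensions are
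$\emptyset$, $\{Q_1\}$ and $\{Q_2\}$. Only the last one defends the argument
for $a$. Thus $\PP\models_{cr}a$ and $\PP\not\models_{sk}a$.
\end{example}

\section{Procedural Semantics}

The players, a proponent $\pro$ and an opponent $\opp$, exchange conflict
resolutions. Whoever plays $R=(\{A,B\},V)$ is committed to the
vulnerabilities
\[
\vuls(R)=\bigl((\Vuls(A)\cup\Vuls(B))\setminus\{V\}\bigr)\cup
\bigl(\Vuls(A)\cap\Vuls(B)\cap\{V\}\bigr).
\]
The following observation is also Proposition 1 of \citet{Frtus2014}.

\begin{proposition}\label{prop:attack}
For $Q,R\in\sigma$, $Q$ attacks $R$ iff $\res(Q)\in\vuls(R)$.
\end{proposition}

\begin{proof}
Let $R=(\{A,B\},V)$. If $\res(Q)\ne V$, both sides say that $\res(Q)$ lies in
$\Vuls(A)\cup\Vuls(B)$. Otherwise both say that it lies in
$\Vuls(A)\cap\Vuls(B)$.
\end{proof}

\begin{definition}[Move]\label{def:move}
The \emph{initial move} for an argument $A$ is $(\pro,-,\Vuls(A))$, and its
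\emph{label} is $A$. Any other \emph{move} has the form $(pl,R,\vuls(R))$
with $pl\in\{\pro,\opp\}$ and $R\in\sigma$, and its label is $R$. A move
labeled $Q\in\sigma$ \emph{attacks} every move whose third component contains
$\res(Q)$. The initial move attacks nothing.
\end{definition}

By Proposition \ref{prop:attack} and the definition of an attack on an
argument, a move labeled $Q$ attacks a move $\mu$ iff $Q$ attacks the label
of $\mu$. We may therefore reason about labels alone.

\begin{definition}[Argument Game]\label{def:game}
An \emph{argument game} for an argument $A$ is a finite tree of moves in which
\begin{itemize}
\item[(G1)] the root is the initial move for $A$,
\item[(G2)] every other node attacks its parent, and the players alternate,
\item[(G3)] the children of a $\pro$ node include all permitted $\opp$ moves
that attack it,
\item[(G4)] no $\pro$ node attacks a $\pro$ node, itself included.
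\end{itemize}
The game is \emph{successful} if all its leaves belong to $\pro$. Which moves
of $\opp$ are permitted depends on the kind of game and is specified below.
\end{definition}

Our two conventions are contained in these definitions. The original wording
allows any set of vulnerabilities as the third component of a move, and it
has no word ``permitted'' in (G3). The games displayed in Examples 4 and 5 of
\citet{Frtus2014} follow the rules as we have stated them.

One tree will give completeness of both games.

\begin{lemma}\label{lem:tree}
Let $R_1,\dots,R_n$ be a list of the members of an admissible set $\EE$ that
defends an argument $A$. Starting from the initial move for $A$, give
\begin{itemize}
\item each $\pro$ node one $\opp$ child for each attacker of its label,
\item each $\opp$ node, labeled $Q$, one $\pro$ child, labeled by the first
entry of the list that attacks $Q$.
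\end{itemize}
The required entry always exists. The resulting \emph{reply tree}, which may
be infinite, satisfies (G1)--(G4) with all $\opp$ moves permitted.
\end{lemma}

\begin{proof}
The label of a $\pro$ node is $A$ or a member of $\EE$, so $\EE$ defends it.
Every attacker $Q$ of that label is therefore attacked by $\EE$. This
provides the required entry. It also shows that $Q\notin\EE$, since $\EE$ is
attack-free. So $\pro$ never plays $Q$, which is (G4). Conditions (G1)--(G3)
hold by construction.
\end{proof}

\subsection{Argument Game for Skeptical Complete Semantics}

\begin{definition}[Skeptical Game]
In a \emph{skeptical} game all $\opp$ moves are permitted, and $\pro$ plays
no conflict resolution twice on a branch. A literal is \emph{skeptically
proved} if some argument for it has a successful skeptical game.
\end{definition}

\begin{proposition}\label{prop:sk}
Let $\PP$ be a defeasible logic program, $\sigma$ a (finite) conflict
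resolution strategy and $L$ a literal. With games as in Definitions
\ref{def:move} and \ref{def:game}, $\PP\models_{sk}L$ iff $L$ is skeptically
proved.
\end{proposition}

\begin{proof}
\emph{Soundness.} Take a successful skeptical game for an argument $A$ for
$L$, and any complete extension $\EE$. We show by induction from the leaves
that $\EE$ defends the label of each $\pro$ node $\mu$. Let $Q$ attack this
label. By (G3), $Q$ labels a child of $\mu$. This child is not a leaf, so it
has a $\pro$ child whose label $R$ attacks $Q$. By induction $\EE$ defends
$R$. Hence $R\in\EE$, and $\EE$ attacks $Q$, as required. At the root we
obtain that $\EE$ defends $A$.

\emph{Completeness.} Lemma \ref{lem:list} with $S=\emptyset$ gives a complete
extension, listed as $R_1,\dots,R_n$, in which each entry is defended by the
earlier ones. Since $\PP\models_{sk}L$, this extension defends an argument
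$A$ for $L$. Consider the reply tree. When $\opp$ attacks $R_i$ with $Q$,
some entry before $R_i$ attacks $Q$, so $\pro$ replies with an $R_j$ such
that $j<i$. Thus $\pro$ never repeats herself on a branch, and a branch has
at most $2n+1$ nodes. As $\sigma$ is finite, so is the tree. Every $\opp$
node has a child, so the tree is a successful skeptical game.
\end{proof}

The next example shows why the first convention is needed.

\begin{example}[Continuation of Example \ref{ex:base}]\label{ex:sk}
In a skeptical game for $a$, the moves after the root are forced to be
$Q_1,Q_2,Q_1$. Then $\pro$ would need $Q_2$ again, so she loses, in agreement
with $\PP\not\models_{sk}a$. If she could choose the third component freely,
she would answer $Q_1$ by $(\pro,Q_2,\emptyset)$. Nothing attacks this move,
so she would win and soundness would fail.
\end{example}

\subsection{Argument Game for Credulous Complete Semantics}

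\begin{definition}[Credulous Game]
In a \emph{credulous} game $\opp$ plays no conflict resolution twice on a
branch. Accordingly, an $\opp$ move is permitted below a node $\mu$ iff
$\opp$ has not played it on the path from the root to $\mu$. A literal is
\emph{credulously proved} if some argument for it has a successful credulous
game.
\end{definition}

\begin{proposition}\label{prop:cr}
Let $\PP$ be a defeasible logic program, $\sigma$ a (finite) conflict
resolution strategy and $L$ a literal. With games as in Definitions
\ref{def:move} and \ref{def:game}, $\PP\models_{cr}L$ iff $L$ is credulously
proved.
\end{proposition}

\begin{proof}
\emph{Soundness.} Take a successful credulous game for an argument $A$ for
$L$, and let $S$ be the set of conflict resolutions played by $\pro$. By
(G4), $S$ is attack-free. Let $Q$ attack the label of a $\pro$ node $\mu$. By
(G3), $\opp$ plays $Q$ at a child or at an ancestor of $\mu$. That node is
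not a leaf, so $S$ attacks $Q$. Hence $S$ is admissible and defends $A$. By
Lemma \ref{lem:list}, $S$ lies in a complete extension, which then defends
$A$ as well.

\emph{Completeness.} Take a complete extension that defends an argument $A$
for $L$, list it in any order, and form the reply tree. Delete each $\opp$
node that repeats an earlier $\opp$ move of its branch, together with
everything below it. A branch now has at most $2|\sigma|+1$ nodes, so the
tree is finite. Conditions (G1), (G2) and (G4) are inherited. Condition (G3)
holds because a surviving $\pro$ node loses only children that are not
permitted. Each surviving $\opp$ node keeps its child, so we have a
successful credulous game.
\end{proof}

The second convention is needed too.

\begin{example}[Continuation of Example \ref{ex:sk}]\label{ex:cr}
For the extension $\{Q_2\}$ and the argument for $a$, the reply tree is an
infinite path with labels $Q_1,Q_2,Q_1,\dots$ below the root. Cutting it
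before the second $Q_1$ leaves a successful credulous game. If (G3) also
demanded forbidden moves, the second $Q_1$ would be both required and
excluded. Then $a$ would have no successful credulous game, although
$\PP\models_{cr}a$.
\end{example}

The skeptical game descends from that of \citet{Prakken1997} and the
credulous game from that of \citet{Vreeswijk2000}; see \citet{Modgil2009} for
a survey. Our soundness arguments are the usual ones for such games, except
that the skeptical induction is run in an arbitrary complete extension.
Unfolding an admissible set into a possibly infinite tree is the dispute tree
construction of \citet{Dung2006}, and \citet{Dung2009} develop a common
framework for dialectical procedures. The closest precedent for our choice of
replies is the proponent who follows the lowest min-max number in a strongly
admissible labelling \citep{Caminada2019}. Our list for $S=\emptyset$ is a
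special case of the sequences by which \citet{Baumann2016} describe strongly
admissible sets.

The saving lies in what no longer has to be proved. A fixed point proof, such
as that of \citet[Theorem 13]{Schweimeier2002}, relates heights of trees to
stages of the characteristic function. To reach Proposition \ref{prop:sk}
from there, one must also show that the stages exhaust the least complete
extension. A proof through labellings needs the min-max numbering and its
connection with the grounded extension. Here the position in the list serves
as the rank, and it need not be optimal or canonical. We never use that the
list is the \emph{least} complete extension, because skeptical entailment
applies to every one. Moreover, the list comes from Lemma \ref{lem:list},
which credulous soundness requires anyway, and the tree is the one which
credulous completeness requires anyway. All that skeptical completeness adds
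is the inequality $j<i$.

\section{Contextual DeLP}

\citet{Frtus2014} goes on to split a program into contexts, where each
literal imported from another context is checked by a separate game. His
Proposition 5 states that an acyclic splitting preserves entailment. That
statement is not part of the theorem proved above, and we do not claim it. If
a query counts as answered whenever it has a successful game of its own, the
credulous half of the statement fails.

\begin{example}
Let the first context hold the program and strategy of Example \ref{ex:base}.
Let the second hold the single rule $a,\neg a\Rightarrow b$ and the empty
strategy. The game for $b$ consists of its root, which sends the queries $a$
and $\neg a$ to the first context. Both have successful credulous games, by
Example \ref{ex:cr} and symmetry. In the union of the contexts, however, the
only argument for $b$ is attacked by both $Q_1$ and $Q_2$. A set defending it
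must contain both, so it is not attack-free. Hence $b$ is not credulously
entailed.
\end{example}

\section{Conclusion}

We have proved that the skeptical and credulous games of \citet{Frtus2014},
played as in his examples, are sound and complete for every defeasible logic
program and every finite conflict resolution strategy. The proof needs one
lemma on extending admissible sets and one rule for the proponent: reply with
the first entry of the list that attacks the last move. A distributed version
of the credulous game would also have to keep the answers to different
queries consistent, which we have not attempted.

\end{document}
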